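# A d-separation theorem for partial information decomposition in typical nonparametric Bayesian networks and hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Information Decomposition (PID) splits what two sources know about a target into unique, redundant and synergistic parts. Chiang et al. (2025) proposed to read causal adjacency from unique information, but had to assume that any dependence which survives all conditioning is unique. Here we determine when a causal structure forces an atom of the standard bivariate (BROJA) decomposition to vanish, and prove that typical models with infinitely many states per variable have no other zeros.

In such models, for disjoint sets of nodes $T,X,Z$, the unique information of $X$ about $T$ relative to $Z$ is zero exactly when some subset of $Z$ separates $X$ from $T$. The remaining nodes may be hidden. We give corresponding criteria for synergy and redundancy when the target is a single node. The criteria hold almost surely for countable-state Bayesian networks with independent bounded random weights, on an open dense set of smooth networks with circle-valued variables, and on an $L^1$-open dense set of Bayesian hypergraphs with bounded log-potentials.

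In these typical networks, a fixed list of $O(n^3)$ unique informations therefore determines the partial ancestral graph of $n$ observed variables. Conditional independence tests need exponentially many queries in the worst case. The criterion for unique information fails on open sets of Gaussian networks and of networks with any fixed finite number of states.

## 1 Introduction

Constraint-based causal discovery rests on two facts about d-separation. Every separation in the graph yields a conditional independence, and a typical distribution has no further independences (Spirtes et al., 2000; Meek, 1995; Boeken et al., 2024). A graph can therefore be inferred from the zeros of conditional mutual information. The cost is a search, since an edge is established only after all candidate conditioning sets have been excluded.

Chiang et al. (2025) proposed to avoid this search with Partial Information Decomposition (Williams and Beer, 2010). They merge all variables other than a given pair into one supervariable, and declare the pair adjacent when one member has unique information about the other. Non-adjacent pairs do have zero unique information. The converse is essentially their assumption of *persistent relevance*: dependence under every conditioning set implies positive unique information.

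This assumption cannot be justified in the way faithfulness is. Conditional independence is a system of equations, which a small perturbation destroys. The standard unique information of Bertschinger et al. (2014) vanishes whenever one source can simulate the other, and this can survive every small perturbation of a parametric model. In a Gaussian network, for example, at most one neighbor of a node has unique information about it relative to the rest, as follows from Barrett (2015).

We show that the obstruction disappears in nonparametric models. When variables have infinitely many states, a connection that cannot be blocked typically carries a signal that the competing source cannot reproduce. This remains true when the connection passes through hidden variables, and through colliders that the competing source observes.

Our contributions are: (i) We give graphical criteria for the vanishing of unique information between arbitrary disjoint sets of nodes, and of synergy and redundancy about a single node. (ii) We prove that they are exact for typical members of three infinite-state model classes, so that persistent relevance becomes a theorem there. (iii) We deduce that, in these typical networks, $O(n^3)$ unique informations chosen in advance identify the partial ancestral graph under hidden confounding. (iv) We show that typicality fails for Gaussian networks and for each fixed finite number of states.

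## 2 Preliminaries

### 2.1 Partial Information Decomposition

We identify a set of nodes with its random vector and use natural logarithms. Let $P$ be the law of $(T,X,Z)$, with $I(T;X,Z)<\infty$. Let $\Delta_P$ be the set of laws with the same $(T,X)$ and $(T,Z)$ marginals as $P$, and put $I_\cup=\inf_{Q\in\Delta_P}I_Q(T;X,Z)$. The BROJA decomposition (Bertschinger et al., 2014) has the non-negative atoms

$$
\begin{aligned}
\mathrm{Uniq}(T;X\setminus Z)&=I_\cup-I(T;Z)=\inf_{Q\in\Delta_P}I_Q(T;X\mid Z),\\
\mathrm{Syn}(T;X,Z)&=I(T;X,Z)-I_\cup,\\
\mathrm{Red}(T;X,Z)&=I(T;X)+I(T;Z)-I_\cup .
\end{aligned}
$$

We also use the *decision advantage*

$$
\delta(T;X\setminus Z)=\sup_{|f|\le1}\Big(\mathbb E\big|\mathbb E[f(T)\mid X]\big|-\mathbb E\big|\mathbb E[f(T)\mid Z]\big|\Big).
$$

It is positive when, for some bet with payoff $\pm f(T)$, an observer of $X$ chooses the sign more profitably than an observer of $Z$.

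### 2.2 Bayesian network

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $V$, and let every variable take values in a probability space $(\Omega,\mu)$. A Bayesian network has density $p=\prod_v p_v(x_v\mid x_{\mathrm{pa}(v)})$ with respect to $\mu^V$. The *family* of $v$ is $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$.

Suppose that only $O\subseteq V$ is observed. Two observed nodes are adjacent in the *maximal ancestral graph* when no set of other observed nodes d-separates them. Equivalently, they are joined by an inducing path (Verma and Pearl, 1990; Richardson and Spirtes, 2002). The *partial ancestral graph* (PAG) records the adjacencies and edge marks shared by all Markov equivalent maximal ancestral graphs.

### 2.3 Bayesian hypergraph

We follow Javidian et al. (2020). A hyperedge $e$ consists of a tail and a non-empty head, which are disjoint. Tail nodes are *parents* of head nodes, and two nodes in one head are *co-heads*. Every node lies in some head. No cycle of parent-to-child and co-head steps contains a parent-to-child step.

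The connected components $\tau$ of the co-head relation are the *chain components*. We write $\mathrm{pa}(\tau)$ for the union of the tails of the hyperedges with head in $\tau$. The density is

$$
p(x)=\prod_\tau \frac{1}{\mathcal N_\tau(x_{\mathrm{pa}(\tau)})}\prod_{e:\ \mathrm{head}(e)\subseteq\tau}\psi_e(x_e), \tag{1}
$$

where $\mathcal N_\tau$ normalizes over $x_\tau$. A Bayesian network is the case of one hyperedge $(\mathrm{pa}(v),\{v\})$ per node.

Let $\mathrm{an}(S)$ be the smallest superset of $S$ closed under taking parents and co-heads. The *moral graph* of $W=\mathrm{an}(S)$ joins parents to children, co-heads to each other, and any two nodes of $\mathrm{pa}(\tau)$ for $\tau\subseteq W$. We write $A\perp B\mid C$ if $C$ meets every path from $A$ to $B$ in the moral graph of $\mathrm{an}(A\cup B\cup C)$. This implies conditional independence under (1). For networks it is d-separation (Lauritzen et al., 1990).

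## 3 PID Signatures of Causal Structures

Throughout, $T,X,Z$ are disjoint subsets of $V$, and $T$ and $X$ are non-empty. In statements about synergy and redundancy, $Z$ is non-empty too. The three sets need not cover $V$. Shared tools are in Appendix A and proofs are in Appendix B.

Our criterion for unique information applies to every non-negative measure $U$ with the following two properties.

**Desideratum 1 (Screening).** $U(T;X\setminus Z)=0$ whenever $T$ and $X$ are independent given some subvector of $Z$.

**Desideratum 2 (Decision relevance).** $U(T;X\setminus Z)>0$ whenever $\delta(T;X\setminus Z)>0$.

The first follows from the non-negativity and the monotonicity of unique information that Chiang et al. require. The second is a weak form of the operational principle of Bertschinger et al. The measure $\mathrm{Uniq}$ has both (Lemma A1).

We say that $Z$ *screens* $X$ from $T$ if $Z$ meets every path from $T$ to $X$ in the moral graph of $\mathrm{an}(T\cup X)$, that is, if

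$$
T\perp X\mid Z\cap \mathrm{an}(T\cup X).
$$

Conditioning on further nodes can only enlarge the relevant moral graph. Hence $Z$ screens exactly when *some* subset of $Z$ separates $T$ from $X$ (cf. Tian et al., 1998).

**Theorem 1 (Forced zeros).** *In a Bayesian network or hypergraph with finite mutual informations, the following hold, where $t$ is a single node.*

1. *If $Z$ screens $X$ from $T$, then $U(T;X\setminus Z)=0$ for every $U$ satisfying Desideratum 1.*
2. *If $t\perp X\mid Z$ or $t\perp Z\mid X$, then $\mathrm{Syn}(t;X,Z)=0$.*
3. *If $t\perp X$ or $t\perp Z$, then $\mathrm{Red}(t;X,Z)=0$.*

*Proof.* See Section B.1.

This is the easy direction. Our main results concern its converse.

**Definition (PID-faithfulness).** A law is *PID-faithful* to its graph if the following hold simultaneously for all choices of the sets.

- (F1) $\delta(T;X\setminus Z)>0$ unless $Z$ screens $X$ from $T$.
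- (F2) $\mathrm{Syn}(t;X,Z)>0$ unless $t\perp X\mid Z$ or $t\perp Z\mid X$.
- (F3) $\mathrm{Red}(t;X,Z)>0$ unless $t\perp X$ or $t\perp Z$.

For a PID-faithful law and any $U$ satisfying both desiderata,

$$
U(T;X\setminus Z)=0\iff \text{some subset of } Z \text{ separates } T \text{ from } X. \tag{2}
$$

In particular, persistent relevance holds for every target and every set of sources.

### 3.1 PID signatures in Bayesian networks

#### 3.1.1 Typical networks

We begin with an analogue of Meek's theorem. Let $\mu$ be any probability on $\{0,1,2,\dots\}$ with full support, and fix $0<\alpha<\beta$. For every node $v$, state $a$ and parent configuration $b$, draw $\xi_v(a,b)$ independently and uniformly from $[\alpha,\beta]$. Set

$$
\mathbb P(x_v=a\mid x_{\mathrm{pa}(v)}=b)\ \propto\ \mu(a)\,\xi_v(a,b). \tag{3}
$$

**Theorem 2 (Random networks).** *For every DAG, the network (3) is PID-faithful with probability one. If all variables in (3) are restricted to the states $0,\dots,k-1$, the probability of PID-faithfulness tends to one as $k\to\infty$.*

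*Proof.* See Section B.2.

For continuous variables we use the topological notion of typicality of Boeken et al. (2024).

**Theorem 3 (Smooth networks).** *Let all variables take values in the circle $\mathbb R/\mathbb Z$, and let $\ell\in\{0,1,\dots,\infty\}$. For every DAG, the PID-faithful networks contain an open dense subset of the networks with strictly positive $C^\ell$ conditional densities, in the $C^\ell$ topology.*

*Proof.* See Section B.3.

*Remark:* An example of Evans (2021) shows the idea. Take $T\to Z\to X$ with a hidden common cause $L$ of $Z$ and $X$. Let $T$ and $L$ be fair bits, $Z=T\oplus L$ and $X=Z\oplus L$. Then $X=T$, while $Z$ is independent of $T$. The signal passes through $Z$ under a one-time pad. Our proofs find a weak signal of this kind along an arbitrary unscreened path, in the presence of all the other dependences of the network.

#### 3.1.2 Hidden variables

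**Theorem 4 (Discovery under hidden confounding).** *Consider a PID-faithful Bayesian network in which a set $O$ of $n$ nodes is observed, and let $U$ satisfy Desiderata 1 and 2. For distinct $a,b,w\in O$, put*

$$
u_{ab}=U\big(a;b\setminus (O-\{a,b\})\big),\qquad u_{ab}^w=U\big(a;b\setminus (O-\{a,b,w\})\big).
$$

1. *$u_{ab}>0$ if and only if $a$ and $b$ are adjacent in the maximal ancestral graph.*
2. *For non-adjacent $a,b$, we have $u_{ab}^w>0$ if and only if $w$ lies in every observed set that d-separates them.*

*With one ordering of each pair, the zero pattern of these $n(n-1)^2/2$ numbers determines the PAG through Procedure 1.*

*Proof.* See Section B.4.

**Procedure 1 (PID-based discovery with hidden variables).**

1. **Adjacency.** Join $a$ and $b$ when $u_{ab}>0$.
2. **Colliders.** Mark the middle node $w$ of an unshielded triple $(a,w,b)$ as a collider when $u_{ab}^w=0$.
3. **Completion.** Apply the orientation rules of Zhang (2008). Where the discriminating-path rule asks whether $w$ lies in the separating set of $a$ and $b$, answer yes when $u_{ab}^w>0$.

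*Remark:* No polynomial number of yes/no conditional independence tests can do this, even adaptively and without hidden variables (cf. Franquesa Monés et al., 2026). Take a complete DAG whose order begins with a set $C$, followed by $a$ and $b$, and delete the edge $a\to b$. Its only separation is $a\perp b\mid C$. Recognizing a complete graph therefore takes $\binom n2 2^{n-2}$ tests.

*Remark:* Suppose an estimate of the observed density from $N$ samples has $L^1$ error at most a known $\epsilon_N\to0$, with probability tending to one. Declare a signature positive when the plug-in value of $\delta$ exceeds $2\epsilon_N$. By Lemma A1(a), Procedure 1 is then consistent at every PID-faithful network.

### 3.2 PID signatures in Bayesian hypergraphs

Hypergraphs need a different argument. A collider with only pairwise potentials cannot compute an exclusive or, and its parents interact only through $\mathcal N_\tau$. We show that this interaction can have arbitrarily large rank, which is enough.

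Let the variables take values in $[0,1]$, and fix $\Gamma>0$. Let $\Theta_\Gamma$ be the set of families of measurable log-potentials $\log\psi_e$ with values in $[-\Gamma,\Gamma]$. It is a complete metric space under the $L^1$ distance.

**Theorem 5 (Hypergraphs).** *For every Bayesian hypergraph and every $\Gamma>0$, the PID-faithful parameters contain an open dense subset of $\Theta_\Gamma$. For these parameters, $b$ has unique information about $a$ relative to all other nodes if and only if it is a parent, child or co-head of $a$.*

*Proof.* See Section B.5.

*Remark:* The three criteria depend only on the parent and co-head relations. In the normalized model (1), the typical zero pattern therefore does not reveal whether two parents share a tail. The partial collider of Chiang et al. has a constant normalizer and is exceptional in this sense.

*Remark:* By (F2), BROJA synergy is not specific to colliders. In the network $j\leftarrow i\to m\to k$, the neighbor $j$ and the non-neighbor $k$ typically have positive synergy about $i$. The co-parent theorem of Chiang et al. excludes this by requiring that enlarging a source never lowers synergy. No non-negative PID meets that requirement: for $T=X\oplus Z$ with independent fair bits, appending a copy of $Z$ to $X$ lowers synergy from one bit to zero. This is why Procedure 1 orients edges with unique information.

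### 3.3 Parametric networks

A *randomized function* of $Z$ is a function of $Z$ and of noise independent of all the variables.

**Theorem 6 (Open sets of invisible edges).** *Consider the chain $A\to X\to T\to B$, and let $Z=(A,B)$. Suppose that $0\le U(T;X\setminus Z)\le I(T;X\mid Z')$ for every randomized function $Z'$ of $Z$, as holds for $\mathrm{Uniq}$. Then $U(T;X\setminus Z)=0$ on a non-empty open set of linear Gaussian parameters. The same holds, for each finite $k\ge2$, on a non-empty open set of probability tables with $k$ states per node.*

*Proof.* See Section B.6.

Faithful parameters are dense in both classes, so these sets contain faithful networks in which the edge $X\to T$ is missed.

## 4 Related Works

The use of supervariables and the proposed signature of adjacency are due to Chiang et al. (2025), who work without hidden variables. Theorem 1(1) is essentially their first theorem. It also follows from the bound of unique information by intrinsic information (Rauh et al., 2019). Chicharro and Nguyen (2024) use unique information in inequalities that test structures with hidden variables. These works do not show that the unforced atoms are typically positive.

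Evans (2021) characterizes when two observed variables can be equal and independent of the other observed variables, with those others mutually independent. His exclusive-or constructions are the closest precedent for our hidden signals. They produce particular distributions, under a graphical condition stronger than the existence of an inducing path.

We borrow the passage from one example to almost all parameters from Meek (1995), and the interpolation of kernels from Boeken et al. (2024). These methods exclude exact cancellations. The additional step needed for (F1) is to exclude the simulation of $X$ from $Z$. The extension property in Section B.2 is modeled on that of the countable random graph (Erdős and Rényi, 1963).

## 5 Discussion

For typical members of the three classes studied here, one unique information answers whether any of exponentially many conditioning sets separates two groups of variables. This supports the localist view of Chiang et al. with a standard measure and extends it to hidden confounding. Theorem 6 shows that low-dimensional parametric models can behave quite differently.

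The results have limits. They give no lower bound on the size of a positive atom. Our witnesses use rare states or fine scales and may need many samples to detect. The count in Theorem 4 concerns evaluations, not running time. We treat synergy and redundancy only for single-node targets, and hypergraphs only in the $L^1$ topology. A natural next question is how fast the probability in Theorem 2 converges as the number of states grows.

## References

- P. K. Banerjee, E. Olbrich, J. Jost and J. Rauh (2018). Unique informations and deficiencies. arXiv:1807.05103.
- A. B. Barrett (2015). Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. *Phys. Rev. E* 91, 052802.
- N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay (2014). Quantifying unique information. *Entropy* 16, 2161–2183.
- P. Boeken, P. Forré and J. M. Mooij (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.
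- G. Chamberlain and E. E. Leamer (1976). Matrix weighted averages and posterior bounds. *J. R. Stat. Soc. B* 38, 73–84.
- S. E. Chiang, Z. Liu, R. L. Peach and M. Barahona (2025). Information-theoretic signatures of causality in Bayesian networks and hypergraphs. arXiv:2512.20552.
- D. Chicharro and J. K. Nguyen (2024). Causal structure learning with conditional and unique information groups-decomposition inequalities. *Entropy* 26, 440.
- P. Erdős and A. Rényi (1963). Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.* 14, 295–315.
- R. J. Evans (2021). Dependency in DAG models with hidden variables. arXiv:2106.07523.
- M. Franquesa Monés, J. Zhang and C. Uhler (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- M. A. Javidian, Z. Wang, L. Lu and M. Valtorta (2020). On a hypergraph probabilistic graphical model. *Ann. Math. Artif. Intell.* 88. arXiv:1811.08372.
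- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.
- C. Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- J. Rauh, P. K. Banerjee, E. Olbrich and J. Jost (2019). Unique information and secret key decompositions. arXiv:1901.08007.
- J. Rauh, M. Schünemann and J. Jost (2021). Properties of unique information. *Kybernetika* 57. arXiv:1912.12505.
- T. Richardson and P. Spirtes (2002). Ancestral graph Markov models. *Ann. Statist.* 30, 962–1030.
- P. Spirtes, C. Glymour and R. Scheines (2000). *Causation, Prediction, and Search*. MIT Press.
- J. Tian, A. Paz and J. Pearl (1998). Finding minimal d-separators. UCLA Technical Report R-254.
- T. Verma and J. Pearl (1990). Equivalence and synthesis of causal models. *UAI*.
- P. L. Williams and R. D. Beer (2010). Nonnegative decomposition of multivariate information. arXiv:1004.2515.
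- J. Zhang (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.* 172, 1873–1896.

## Appendix A. Additional Information

### A.1 Certificates of positivity

The next lemma adapts known finite-state arguments (Bertschinger et al., 2014; Banerjee et al., 2018; Rauh et al., 2019, 2021).

**Lemma A1.**

(a) *For every randomized function $Z'$ of $Z$, we have $\tfrac12\delta^2\le\mathrm{Uniq}(T;X\setminus Z)\le I(T;X\mid Z')$. Moreover, $\delta$ is 2-Lipschitz in the $L^1$ distance between laws.*

(b) *Let $p$ be bounded above and away from zero. Let $\eta$ be a signed measure with bounded density whose $(T,X)$ and $(T,Z)$ marginals vanish. If $\Phi_\eta=\int\log p(t\mid x,z)\,d\eta\neq0$, then $\mathrm{Syn}>0$.*

(c) *If $\Psi_{g,h}=\mathrm{Cov}\big(\mathbb E[g(X)\mid T],\mathbb E[h(Z)\mid T]\big)\ne0$ for some $|g|,|h|\le1$, then $\mathrm{Red}>0$.*

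*Proof.* (a) For $Q\in\Delta_P$, let $Q'=Q_{XZ}Q_{T|Z}$. For $|f|\le1$ and $g=\operatorname{sign}\mathbb E[f\mid X]$,

$$
\mathbb E|\mathbb E[f\mid X]|=\mathbb E_Q[fg]\le\mathbb E_{Q'}[fg]+\|Q-Q'\|_1\le\mathbb E|\mathbb E[f\mid Z]|+\sqrt{2I_Q(T;X\mid Z)}
$$

by Pinsker's inequality. For the upper bound, take $Q=P_{TZZ'}P_{X|TZ'}$. Its $(T,X,Z)$ marginal lies in $\Delta_P$, and

$$
I_Q(T;X\mid Z)\le I_Q(T;X\mid Z,Z')\le I_Q(T,Z;X\mid Z')=I(T;X\mid Z').
$$

Each of the two terms defining $\delta$ is a supremum of integrals of functions bounded by one, so it is 1-Lipschitz.

(b) For small $|s|$, the law $P+s\eta$ lies in $\Delta_P$. The derivative of $I(T;X,Z)$ at $s=0$ is $\Phi_\eta$. So $P$ does not attain $I_\cup$.

(c) Under $Q=P_TP_{X|T}P_{Z|T}\in\Delta_P$, the covariance of $g$ and $h$ is $\Psi_{g,h}$. Hence $\mathrm{Red}\ge I(T;X)+I(T;Z)-I_Q(T;X,Z)=I_Q(X;Z)>0$. ∎

We call $\delta$, $\Phi_\eta$ and $\Psi_{g,h}$ *certificates*. They have the following regularity.

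- $\Psi_{g,h}$ is $L^1$-continuous, because $(a,b,d)\mapsto ab/d$ is Lipschitz on the cone $|a|,|b|\le d$.
- $\Phi_\eta$ is $L^1$-continuous on densities with common positive upper and lower bounds. On countable spaces, for finitely supported $\eta$, it is continuous at every law that is positive on the support of $\eta$.
- $\Phi_\eta$ and $\Psi_{g,h}$ are real analytic on the finite-dimensional families used in Sections B.2 and B.3. Near each parameter value, the density extends holomorphically with bounded modulus and with real part bounded away from zero, so the integrals are holomorphic.

### A.2 Connecting paths

Suppose the moral graph of a set $W$ has a path from $T$ to $X$ avoiding $Z$. We always take a shortest one, $v_0\in T,\ v_1,\dots,\ v_r\in X$. It has no chords, and its interior avoids $T\cup X\cup Z$. Every clique therefore contains at most two path nodes, and these are consecutive.

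Link $j$ is the pair $(v_{j-1},v_j)$. It is *direct* if the two nodes are parent and child or co-heads. Otherwise it is a *collider link*, and we choose a component $\tau_j\subseteq W$ that has both as parents. The $\tau_j$ are distinct, because each $\mathrm{pa}(\tau_j)$ is a clique.

In a network, let $c_j$ be the child in a direct link, and the single node of $\tau_j$ in a collider link. The path nodes in $\mathrm{fa}(c_j)$ are exactly $v_{j-1}$ and $v_j$. Hence the $c_j$ are distinct, and for collider links they lie off the path.

### A.3 Ranks in finite models

A property of finite-state potentials is *generic* if it holds for all positive potentials outside the zero set of a nonzero polynomial.

**Lemma A2.** *Let $C\subseteq Z$, and suppose the moral graph of $W=\mathrm{an}(T\cup X\cup C)$ has a path from $T$ to $X$ avoiding $Z$. Let all state sets be finite and contain $\{0,1\}$, and let those of nodes outside $Z$ contain $\{0,\dots,m\}$. Then the matrix $P(x_T,x_X,x_C=\mathbf 1)$, with rows $x_T$ and columns $x_X$, generically has rank at least $m$.*

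*Proof.* The minors are rational functions of the potentials in $W$. It suffices to find non-negative potentials, with positive normalizers, for which one $m\times m$ minor is nonzero.

Call the states $1,\dots,m$ of a path node *good*. For any other node, only state 1 is good. We multiply the following factors, each equal to one except where stated.

- Each node has a factor that vanishes unless its state is 0 or good.
- For each parent or co-head $u$ of a node $v$, a factor vanishes when $v$ is good and $u$ is not.
- For each direct link, a factor vanishes when its two nodes are good and unequal.
- For each collider link $j$ and each $u\in\{v_{j-1},v_j\}$, choose a child of $u$ in $\tau_j$. A factor equals $x_u$ when $u$ and this child are good.

Each factor fits into a hyperedge whose head lies in the component of the node, child or co-heads concerned.

In any component $\tau$, the all-zero configuration has weight one, so $\mathcal N_\tau\ge1$. Every other configuration of nonzero weight is entirely good and requires good parents.

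Now fix good parent values. The equality factors belonging to $\tau$ form disjoint subpaths. Each subpath contains at most one node of $\mathrm{pa}(\tau)$. Indeed, two such nodes would be consecutive, and their link would have no end in $\tau$. The number $\kappa_\tau\ge1$ of good configurations satisfying the equalities thus does not depend on the parent values. It follows that $\mathcal N_\tau=1+\kappa_\tau x_{v_{j-1}}x_{v_j}$ if $\tau=\tau_j$, and $\mathcal N_\tau=1+\kappa_\tau$ otherwise.

Consider the $m\times m$ submatrix on which $T$ and $X$ are good. Since $C$ is good as well, only configurations in which all of $W$ is good contribute. The submatrix is a positive multiple of $M_1\cdots M_r$, where $M_j$ is the identity for a direct link, and

$$
M_j(a,b)=\frac{ab}{1+\kappa_{\tau_j}ab}=\frac{b}{a^{-1}+\kappa_{\tau_j}b},\qquad 1\le a,b\le m,
$$

for a collider link. The latter is a Cauchy matrix with rescaled columns, so it is invertible. ∎

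**Lemma A3.** *Let every node have $k\ge4$ states. If (F2) requires positive synergy, then generically some $\Phi_\eta$ is nonzero. If (F3) requires positive redundancy, then generically some $\Psi_{g,h}$ is nonzero.*

*Proof.* For (F2), apply Lemma A2 with $C=Z$, and again with the sources exchanged. The matrices $P(t,x,z=\mathbf1)$ and $P(t,x=\mathbf1,z)$ generically have rank at least $k-1$.

Suppose $P(t\mid x,z)=A(t,x)B(t,z)$. Then $A$ and $B$ have $k$ rows and rank at least $k-1$. By Sylvester's inequality, $A^{\mathsf T}B$ has rank at least $k-2\ge2$. But $A^{\mathsf T}B$ is the all-ones matrix, a contradiction. So for some $t$, the positive matrix $P(t\mid\cdot,\cdot)$ has a nonzero $2\times2$ minor. Let $\eta$ put alternating masses $\pm1$ on its four entries.

For (F3), Lemma A2 with empty conditioning sets shows that $P_{tX}$ and $P_{tZ}$ generically have rank at least $k-1$. Hence $P_{tX}^{\mathsf T}\operatorname{diag}(P_t)^{-1}P_{tZ}$ has rank at least two. It therefore differs from the product of its marginals, and suitable indicators $g,h$ give $\Psi_{g,h}\ne0$. ∎

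## Appendix B. Proofs

### B.1 Proof of Theorem 1

Part 1 follows from the Markov property and Desideratum 1. Since $I_\cup\ge\max\{I(t;X),I(t;Z)\}$, we have

$$
\mathrm{Syn}\le\min\{I(t;X\mid Z),I(t;Z\mid X)\},\qquad \mathrm{Red}\le\min\{I(t;X),I(t;Z)\}.
$$

Parts 2 and 3 follow. ∎

### B.2 Proof of Theorem 2

There are finitely many triples, so we treat each separately. The conditional densities with respect to $\mu$ are

$$
p_v(a\mid b)=\xi_v(a,b)/S_v(b),\qquad S_v(b)=\sum_a\mu(a)\xi_v(a,b).
$$

They lie in $[\alpha/\beta,\beta/\alpha]$. All integrals below are against products of $\mu$.

**Step 1: an extension property.** The *profile* of state $a$ at node $v$ is the array of all weights $\xi_c(x_{\mathrm{fa}(c)})$ with $v\in\mathrm{fa}(c)$ and $x_v=a$. For fixed $v$, the profiles of different states are independent and identically distributed. Their law has full support in a countable product of copies of $[\alpha,\beta]$, and this space has a countable base. Almost surely, therefore:

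> (E) At every node, every array with entries in $[\alpha,\beta]$ is the entrywise limit of the profiles of a sequence of states tending to infinity.

Also, almost surely, all weights lie in the open interval $(\alpha,\beta)$.

**Step 2: the strength of the path.** Suppose $Z$ does not screen $X$ from $T$. Take the path of Section A.2 in $W=\mathrm{an}(T\cup X)$. Let $y$ collect all variables off the path, including those of $Z$. For $a\ne1$, put

$$
\sigma_a=\frac{\mathbf 1_{\{a\}}}{\mu(a)}-\frac{\mathbf 1_{\{1\}}}{\mu(1)},\qquad\text{so that}\qquad\int\sigma_a\varphi=\varphi(a)-\varphi(1).
$$

Let $h_j(y)$ be the indicator that all off-path parents of $c_j$ equal 1, multiplied by $\sigma_0(x_{c_j})$ if $j$ is a collider link. Let $\chi_T(y)$ and $\chi_X(y)$ indicate that all off-path nodes of $T$ and of $X$, respectively, equal 1. Put $\chi=\chi_T\chi_X$. For $0\le j\le r$, define

$$
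Q_j(x_{v_j},\dots,x_{v_r},y)=\prod_{i=1}^{j}h_i(y)\prod_{v\notin\{c_1,\dots,c_j\}}p_v\ \Big|_{x_{v_0}=\dots=x_{v_{j-1}}=1}.
$$

Thus $Q_0=p$. We claim that $\Lambda=\int\chi(y)\,Q_r(1,y)$ is almost surely nonzero.

Fix all weights except the finitely many whose indices lie in $\{0,1\}$. Then $\Lambda$ is a rational function of these on the positive orthant. By Fubini's theorem, it suffices to show that this function is not identically zero.

The nodes outside $W$ integrate out. For each binary $b$, send $\xi_v(\mathrm{AND}(b),b)$ to infinity, where an empty AND equals 1. Then $p_v(\cdot\mid b)$ converges boundedly to the density of a point mass at $\mathrm{AND}(b)$.

By induction along a topological order, any configuration of $W$ that contributes to the limit is binary. Suppose one of its nodes is 0. That node is off the path, so it is not a parent of any $c_j$, or else $h_j$ would vanish. All its children in $W$ therefore obey the AND rule and are 0. Continuing in this way, some node of $T\cup X$ is 0. This is impossible, because of $\chi$ and because the path nodes equal 1. Only the all-ones configuration contributes, and its contribution is nonzero. This proves the claim.

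**Step 3: choosing states backwards along the path.** For states $a_j,\dots,a_r\ge2$, define

$$
N_j(y)=\int\sigma_{a_j}(x_{v_j})\,Q_j\ d\mu(x_{v_j})\cdots d\mu(x_{v_r}),\qquad
Y_j=\int\sigma_{a_j}(x_{v_j})\,\mathbf 1\{x_{v_r}=a_r\}\,\chi\,Q_j ,
$$

where the second integral is over all arguments of $Q_j$. Here $Y_j$ measures the signal that reaches $X$, and $N_j$ measures what leaks off the path. We choose $a_r,a_{r-1},\dots,a_0$ in turn so that

$$
|Y_j|>\|N_j\|_1. \tag{4}
$$

For $j=r$, use (E) to let the profile of $a_r$ at $v_r$ tend to that of state 1. By dominated convergence, $N_r=Q_r(a_r,\cdot)-Q_r(1,\cdot)\to0$ in $L^1$, while $Y_r\to\Lambda\ne0$. Fix $a_r$ so that (4) holds.

Now suppose (4) holds for $j+1$, and write $c=c_{j+1}$. Start from the profile of state 1 at $v_j$. To its entries from the table $\xi_c$, add

$$
\epsilon\,S_c\,\sigma_{a_{j+1}}(x_{v_{j+1}})\,h_{j+1}(y),
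$$

with $S_c$ evaluated at $x_{v_j}=1$. Only finitely many entries change, so for a small fixed $\epsilon>0$ the array stays in $[\alpha,\beta]$. By (E), let the profile of $a_j$ tend to this array.

We claim that, pointwise,

$$
p_c\big|_{x_{v_j}=a_j}\longrightarrow p_c\big|_{x_{v_j}=1}+\epsilon\,\sigma_{a_{j+1}}h_{j+1}.
$$

If $c=v_j$, this holds because the normalizer does not depend on $x_{v_j}$. Otherwise, the added term has integral zero in $x_c$, through $\sigma_{a_{j+1}}$ if $c=v_{j+1}$, and through $h_{j+1}$ for a collider link. The normalizers then converge to their values at $x_{v_j}=1$, which gives the claim.

Every other factor of $Q_j$ converges to its value at $x_{v_j}=1$. Hence, pointwise and boundedly,

$$
Q_j(a_j,\cdot)-Q_j(1,\cdot)\longrightarrow\epsilon\,\sigma_{a_{j+1}}(x_{v_{j+1}})\,Q_{j+1}.
$$

So $N_j\to\epsilon N_{j+1}$ in $L^1$ and $Y_j\to\epsilon Y_{j+1}$. We can therefore fix $a_j$ satisfying (4).

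**Step 4: the bet.** Put $f=\sigma_{a_0}(x_{v_0})\chi_T$ and $g=\mathbf 1\{x_{v_r}=a_r\}\chi_X$. These are bounded functions of $T$ and of $X$, with $|g|\le1$. Since $Z$ is part of $y$,

$$
\mathbb E|\mathbb E[f\mid X]|\ge|\mathbb E[fg]|=|Y_0|>\|N_0\|_1\ge\mathbb E|\mathbb E[f\mid y]|\ge\mathbb E|\mathbb E[f\mid Z]|.
$$

Rescaling $f$ gives $\delta>0$. This proves (F1).

**Step 5: the other atoms and truncation.** For an atom that (F2) or (F3) requires to be positive, Lemma A3 gives a positive network $q$ on $\{0,1,2,3\}$ with a nonzero certificate. Extend $\eta$, or $g$ and $h$, by zero to the other states.

Fix all weights except those indexed by $\{0,1,2,3\}$. The certificate is analytic in the remaining weights on the positive orthant. Set $\xi_v(a,b)=Kq_v(a\mid b)/\mu(a)$ for those weights. As $K\to\infty$, the law converges to $q$ in $L^1$. So the certificate is not identically zero, and it is almost surely nonzero.

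Finally, the network restricted to $k$ states converges in $L^1$ to the full network as $k\to\infty$. The finitely many certificates converge with it. Almost surely, the restricted network is PID-faithful for all large $k$. ∎

### B.3 Proof of Theorem 3

Each certificate is continuous in the $C^\ell$ topology, and there are finitely many atoms. It suffices to show, for each required atom, that the networks with a nonzero certificate are dense. We use Fejér means, which preserve upper and lower bounds and the normalization of conditional densities.

**Synergy and redundancy.** Transfer the four-state network of Lemma A3 to the circle, using four equal arcs. Fejér approximation gives a positive smooth network $p^*$ with a nonzero certificate. For any network $p$, the certificate is analytic along the segment with kernels $(1-s)p_v+sp_v^*$, and it is nonzero at $s=1$. It is therefore nonzero for arbitrarily small $s>0$.

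**Unique information.** Networks of trigonometric polynomials are dense, so let $p$ be one. Take the path of Section A.2 in $W=\mathrm{an}(T\cup X)$, and let $\mathcal C$ be the set of nodes $c_j$ of its collider links. For densities $q_c(x_c)$ and functions $a(x_T)$, $b(x_X)$, put

$$
\Lambda(p)=\int a\,b\prod_{c\in\mathcal C}(p_c-q_c)\prod_{v\notin\mathcal C}p_v .
$$

We first make $\Lambda$ nonzero. Label the two halves of the circle 0 and 1. Let $p_v^*$ be uniform on the half given by the AND of the parents' labels, and let $q_c$ be uniform on half 0. Let $a$ and $b$ indicate that all their arguments have label 1.

Expand the product over $\mathcal C$. The term without any $q_c$ equals one. Every other term is zero, because the label 0 propagates from $c$ to a node of $T\cup X$. Thus $\Lambda(p^*)=1$.

Replace $p^*,q_c,a,b$ by Fejér means close enough in $L^1$ to keep $\Lambda(p^*)\ne0$. Along the segment from $p$ to $p^*$, $\Lambda$ is then a nonzero polynomial. After an arbitrarily small change of $p$, we may assume $\Lambda(p)\neq0$.

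Let the integer $M$ exceed the sum of the degrees of $a$, $b$ and all the $p_v$ and $q_c$. Put $h_j=p_{c_j}$ for direct links and $h_j=p_{c_j}-q_{c_j}$ for collider links. For every $j$, replace $p_{c_j}$ by

$$
p_{c_j}+\epsilon\,h_j\cos 2\pi M(x_{v_j}-x_{v_{j-1}}).
$$

The added term has integral zero in $x_{c_j}$. For a direct link this is because $M$ exceeds the degree of $h_j$. For a collider link it is because $h_j$ has integral zero and the cosine does not involve $x_{c_j}$. For small $\epsilon>0$ we obtain a positive network arbitrarily close to $p$ in $C^\ell$.

Let $f=a\,e^{2\pi iMx_{v_0}}$, and expand $f$ times the new joint density. The terms are indexed by $s\in\{-1,0,1\}^r$. Each is a trigonometric polynomial of degree less than $M$, multiplied by

$$
\exp 2\pi iM\Big[(1-s_1)x_{v_0}+\sum_{j=1}^{r-1}(s_j-s_{j+1})x_{v_j}+s_rx_{v_r}\Big].
$$

The integer coefficients in the bracket cannot all vanish. Every term therefore has integral zero over the path variables. As $Z$ lies off the path, $\mathbb E[f\mid Z]=0$.

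Now multiply also by $g=b\,e^{-2\pi iMx_{v_r}}$. Only the term $s=(1,\dots,1)$ survives integration, so

$$
\mathbb E[fg]=(\epsilon/2)^r\Lambda(p)\ne0.
$$

Hence the real or the imaginary part of $f$ has nonzero conditional mean given $X$ and zero conditional mean given $Z$. So $\delta>0$. ∎

### B.4 Proof of Theorem 4

By (2), $u_{ab}>0$ exactly when no observed set separates $a$ from $b$. Likewise, $u_{ab}^w>0$ exactly when no observed separating set omits $w$. This proves parts 1 and 2.

Zhang (2008) proves that, given the true adjacencies and one separating set for each non-adjacent pair, the FCI orientation rules return the PAG. The rules consult a separating set of $a$ and $b$ in only two situations. They test membership of the middle node of an unshielded triple, or of the discriminated node of a discriminating path between $a$ and $b$. In both cases that node belongs to every separating set if it is a non-collider, and to none if it is a collider. Part 2 therefore supplies the correct answers.

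There are $\binom n2$ pairs, and each uses $1+(n-2)$ values. ∎

### B.5 Proof of Theorem 5

On $\Theta_\Gamma$, the densities (1) have common positive upper and lower bounds and depend $L^1$-continuously on the parameters. So the certificates are continuous, and again we only need to prove density for each required atom.

Consider log-potentials with values in $(-\Gamma,\Gamma)$ that are constant on the cells of a grid with $k$ equal intervals per variable. As $k\ge4$ varies, these are dense in $\Theta_\Gamma$. Under such potentials, the interval indices follow a finite Bayesian hypergraph, and the positions within the intervals are independent uniform noise. Lemma A3 then gives density for (F2) and (F3).

For (F1), start from such a grid and put $m=k^{|Z|}+1$. Divide every interval of every variable *outside* $Z$ into $m$ equal parts, leaving the intervals of $Z$ unchanged. Apply Lemma A2 with $C=\varnothing$ on the finer grid. An arbitrarily small change of the potentials gives

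$$
\operatorname{rank}P_{TX}\ge m>k^{|Z|}\ge\operatorname{rank}P_{TZ}.
$$

Hence some vector $f$ satisfies $f^{\mathsf T}P_{TZ}=0$ and $f^{\mathsf T}P_{TX}\ne0$. Viewed as a step function of $T$, it has $\mathbb E[f\mid Z]=0$ and $\mathbb E[f\mid X]\ne0$. So $\delta>0$.

For the last assertion, take $Z=V-\{a,b\}$. A path from $a$ to $b$ avoiding $Z$ is a single link. It cannot be a collider link, since a component in $\mathrm{an}(\{a,b\})$ with both $a$ and $b$ as parents would give a forbidden cycle. So $Z$ fails to screen exactly when $a$ and $b$ are parent and child or co-heads. Now apply (2). ∎

### B.6 Proof of Theorem 6

In both cases we construct a randomized function $Z'$ of $Z$ given which $T$ and $X$ are independent.

**Gaussian networks.** The computation is of the kind used in extreme bounds analysis (Chamberlain and Leamer, 1976). Whiten $Z$, and put $u=\mathrm{Cov}(T,Z)$, $v=\mathrm{Cov}(X,Z)$ and $\sigma=\mathrm{Cov}(T,X)$. For a unit vector $e\in\mathbb R^2$,

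$$
\mathrm{Cov}(T,X\mid e\cdot Z)=\sigma-(u\cdot e)(v\cdot e).
$$

As $e$ varies, the product fills the interval with endpoints $(u\cdot v\pm|u||v|)/2$. Some $Z'=e\cdot Z$ therefore works whenever $|2\sigma-u\cdot v|<|u||v|$.

This condition is open. It holds when the middle coefficient of the chain is zero and the outer two are nonzero, since then $\sigma=u\cdot v=0$ and $u,v\ne0$.

**Finite networks.** Start from a positive network in which $T$ is independent of $X$, and in which the matrices $P(a\mid x)$ and $P(b\mid t)$ are invertible. Near it, the stochastic matrix $L(a,b\mid x,t)=P(a\mid x)P(b\mid t)$ has a bounded inverse.

Write $P(x,t)=P(x)P(t)(1+\gamma(x,t))$ and $\rho=(\max|\gamma|)^{1/2}$. If $\rho=0$, take $Z'$ constant. Otherwise, for each state $i$ of $X$ and each $s=\pm1$, define

$$
R(i,s\mid x,t)=\frac{\big(1+s\sqrt k\,\rho\,\mathbf 1\{x=i\}\big)\big(1+s\sqrt k\,\gamma(i,t)/\rho\big)}{2k\,\big(1+\gamma(x,t)\big)}.
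$$

The rows of $R$ sum to one, and its entries tend to $1/(2k)$ as the parameters approach the starting network. Since $L^{-1}$ fixes constant vectors, the same is true of $K=L^{-1}R$. So $K$ is a stochastic matrix throughout a neighborhood.

Draw $Z'$ from $Z$ using $K$. Then $P(x,t,i,s)=P(x,t)R(i,s\mid x,t)$. For each $(i,s)$, this is a product of a function of $x$ and a function of $t$. Hence $I(T;X\mid Z')=0$. ∎
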